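# Optimal Matching Quality for Sensitivity Analysis with Flexible Matched Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation inference for matched observational studies allows any outcome-blind matching algorithm, provided that the sensitivity parameter is multiplied by a factor measuring matching quality. We determine how close to one the choice of algorithm can bring this factor. With $N$ units, $d$ continuous covariates and $k$ controls per treated unit, its logarithm has optimal order $N^{-2k/\{(k+1)d\}}$. For $k\ge2$, this order is reached by surrounding each treated unit with controls, and not by choosing the closest ones. We also find, up to a logarithm, the minimax bias that remains when the outcome distribution is estimated from an external sample. We then match small groups of treated units to equally many controls with nearly the same moments. If the outcome density has $s$ derivatives in the covariates, these designs attain every exponent below $s/d$. They can make the unadjusted permutation test asymptotically exact for all test statistics at once if and only if $s>d/2$. They need no weights, no fitted model and no smoothness of the propensity score, and they admit a sensitivity analysis at the nominal parameter.

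## 1. Introduction

Matching divides an observational study into small sets whose treated and control members are meant to be comparable. Rosenbaum (1987, 2002) showed how to test for an effect in such a study when an unobserved covariate may change the odds of treatment by a factor $\Gamma$. His argument assumes that the observed covariates agree within each set, which does not happen when they are continuous.

Li (2024) removed this assumption by conditioning on the treatment assignments and permuting the outcomes. The price is that $\Gamma$ is multiplied by a *matching quality* $\Gamma_{\rm m}\ge1$, which depends on how the outcome density varies across the covariates in a set. The analyst must bound this factor or estimate it from external samples. Pimentel and Huang (2024) give a related correction based on the propensity score. Li's framework takes the matching algorithm as given. Because it permits every algorithm, one can ask which of them makes $\Gamma_{\rm m}$ smallest, and when $\Gamma_{\rm m}$ can be made so close to one that it may be ignored.

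Existing guarantees for unadjusted tests after distance-based matching are confined to low dimensions. Guo and Rothenhäusler (2023) proved that the paired test of the mean difference is asymptotically valid with one covariate. Jin (2026) extended this to $d\le3$ for a quadratic distance and a smooth propensity score, and showed that it can fail at $d=4$. Both assume no unmeasured confounding. Kim et al. (2022) obtained guarantees covering all statistics for permutations within bins, under Lipschitz-type conditions.

In this paper we optimize over matching algorithms. We first show that the worst-case value of $\log\Gamma_{\rm m}$ is equivalent to a distance between the treated and control covariate distributions within a set. We then derive the following rates, where $s\ge2$ is the smoothness of the outcome density.

| Design | Exponent $a$ in the optimal bias $N^{-a}$ | Bias can be $o(N^{-1/2})$ if and only if |
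|---|---|---|
| One treated unit, $k$ controls | $\dfrac{2k}{(k+1)d}$ | $d<\dfrac{4k}{k+1}$ |
| The same, with an external sample of size $N$ | $\dfrac{s}{2s+d}\Big\{1+\dfrac{4k}{(k+1)d}\Big\}$ | $s>\dfrac{(k+1)d^2}{8k}$ |
| $r$ treated units, $r$ controls, $r$ fixed and large | tends to $s/d$ as $r$ grows | $s>d/2$ |

Several ingredients have precedents in estimation. Convex combinations of controls are known to remove first-order bias (Díaz et al., 2015; Opocher, 2026). Kallus (2020) measures imbalance by a dual norm, and Wang and Zubizarreta (2023) study matching that balances basis functions over the whole sample. Holzmann and Meister (2024) obtain bias of order $N^{-s/d}$, and hence the threshold $s>d/2$, from local polynomial fits. Those fits use signed weights and reuse controls. We use each unit at most once, without weights, and control the entire conditional permutation distribution. Our groups are approximate solutions of the classical Prouhet–Tarry–Escott problem of finding two sets with equal power sums.

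## 2. Notation, Framework and Assumptions

### 2.1. The population

Each of $N$ units has potential outcomes $(Y^1,Y^0)$, covariates $X$ and a binary treatment $Z$. We test $H_0:Y^1=Y^0$.

**Assumption 1.** The units are independent and identically distributed. The covariates lie in $\mathcal X=[0,1]^d$, and $(X,Z)$ has a bounded density $\rho_z(x)$ that does not change with $N$.

Let $p(y\mid x)$ be the density of $Y^0$ given $X=x$ and $Z=0$, and write the density given $Z=1$ as $w(x,y)p(y\mid x)$. By Bayes' rule, Rosenbaum's model with $Y^0$ as the unobserved covariate says that

$$
w(x,y)\le\Gamma\,w(x,y')\quad\text{for all }x,y,y'.\tag{1}
$$

No smoothness is required of $\rho_0$, $\rho_1$ or $w$. Fix an integer $s\ge2$ and a constant $L>0$.

**Assumption 2.** The density $p$ belongs to the class $\mathcal H$ of positive conditional densities, with respect to any measure, for which $\log p(y\mid\cdot)$ has continuous partial derivatives of orders $1,\dots,s$, bounded by $L$ for every $y$.

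Li (2024) computes matching quality from the density pooled over both arms. The two choices agree when $\Gamma=1$, and our bounds on $\Gamma_{\rm m}$ apply to whichever lies in $\mathcal H$.

We write $[n]=\{1,\dots,n\}$ and $\|g\|_s=\max_{|\alpha|\le s}\sup_{\mathcal X}|\partial^\alpha g|$. Positive constants $c$ and $C$ do not depend on $N$ or on the particular set, and may change between occurrences.

### 2.2. Matched sets and their permutation distributions

An algorithm sees only the covariates and assignments, and returns disjoint sets $S_1,\dots,S_I$. A set has $r$ treated units and $kr$ controls, so its size is $n=(k+1)r$. We consider $1{:}k$ sets, for which $r=1$, and $r{:}r$ sets, for which $k=1$. In a generic set, $x_1,\dots,x_r$ are the treated covariates, $x_{r+1},\dots,x_n$ are the control covariates, and $y_1\le\dots\le y_n$ are the sorted outcomes. Ties are broken at random.

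Let $\mathcal F$ consist of all covariates, all assignments and the sorted outcomes of each set. Let $A_i\subset[n]$ be the ranks held by the treated units of set $i$. Under $H_0$, the $A_i$ are independent given $\mathcal F$, and

$$
\mathbb P(A_i=A\mid\mathcal F)\ \propto\sum_{\sigma:\,\sigma([r])=A}\ \prod_{j\le r}w(x_j,y_{\sigma_j})\prod_{j\le n}p(y_{\sigma_j}\mid x_j),\tag{2}
$$

where $\sigma$ runs over permutations of $[n]$.

When $\Gamma=1$, the permutation test for $1{:}k$ sets treats $A_i$ as uniform. For $r{:}r$ sets, we condition further on $\{A_i,A_i^c\}$ and treat its two members as equally likely. This is the usual paired test with groups in place of units.

Let ${\rm TV}$ be the total variation distance between the actual conditional law of $(A_1,\dots,A_I)$ and this reference law. We call an algorithm *asymptotically exact* if, when $\Gamma=1$,

$$
\sup_{p\in\mathcal H}\mathbb E({\rm TV}\mid\text{covariates, assignments})\to0\quad\text{in probability}.
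$$

The actual and nominal probabilities of all rejection regions then agree in the limit.

### 2.3. Matching quality

Let $p_A$ be the right side of (2) with $w\equiv1$. Define

$$
\Gamma_{\rm m}=\max_{j,l}\frac{p_{\{j\}}}{p_{\{l\}}}\ \text{ for a }1{:}k\text{ set},\qquad
\Gamma_{\rm m}=\max_A\frac{p_A}{p_{A^c}}\ \text{ for an }r{:}r\text{ set}.\tag{3}
$$

The first expression is Li's matching quality, and the two agree for pairs. The *bias* of a set is

$$
B(S)=\sup_{p\in\mathcal H}\ \sup_{y_1,\dots,y_n}\log\Gamma_{\rm m}.
$$

It is the smallest bound on $\log\Gamma_{\rm m}$ that can be guaranteed at the design stage.

For $1{:}k$ sets, (2) is proportional to $w(x_1,y_j)p_{\{j\}}$. Rosenbaum's analysis is therefore valid in finite samples at the parameter $\Gamma\exp\{\max_iB(S_i)\}$. If it is run at $\Gamma$ itself, its exact worst-case $p$-value $P_\Gamma$ satisfies, for any statistic,

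$$
\mathbb P(P_\Gamma\le\alpha\mid\mathcal F)\le\alpha+\Big\{\sum_iB(S_i)^2\Big\}^{1/2};\tag{4}
$$

see §A5. Biases that are $o(N^{-1/2})$ can thus be ignored.

## 3. Matching quality and within-set imbalance

For a function $g$, let $\bar g_{\rm t}$ and $\bar g_{\rm c}$ be its averages over the treated and control units of $S$. Define

$$
\delta_S(g)=\bar g_{\rm t}-\bar g_{\rm c},\qquad \Delta(S)=\sup_{\|g\|_s\le1}|\delta_S(g)|.
$$

**Theorem 1.** For every $1{:}k$ or $r{:}r$ set,

$$
c\,\Delta(S)\le B(S)\le C\,\Delta(S),
$$

where $c$ depends only on $(d,s,L)$, and $C$ depends also on $n$. For a $1{:}k$ set, up to factors depending only on $d$,

$$
\Delta(S)\asymp|\bar x_{\rm c}-x_1|+\frac1k\sum_{j>1}|x_j-x_1|^2.\tag{5}
$$

Li (2024) bounds $\Gamma_{\rm m}$ through the worst single control. That bound is of first order in the distance to the control. Theorem 1 shows that only the centroid of the controls matters to first order. It also shows that a set with one treated unit cannot benefit from more than two derivatives, because the last term in (5) allows no cancellation.

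With several treated units, higher moments can cancel. Taylor's theorem gives

$$
\Delta(S)\le C\Big[\max_{1\le|\alpha|<s}\big|\delta_S\{(x-x_1)^\alpha\}\big|+\max_j|x_j-x_1|^s\Big].\tag{6}
$$

## 4. Matched sets with one treated unit

### 4.1. The optimal order of the bias

Let

$$
\nu_k=\int\min(\rho_1,\rho_0/k),\qquad \varepsilon_N=N^{-2k/\{(k+1)d\}}.
$$

If the propensity score is at most $1/(k+1)$, then $\nu_k=\mathbb P(Z=1)$. In that case, matching about $\nu_kN$ treated units means matching almost all of them.

**Theorem 2.** Under Assumption 1, fix $k\ge1$ and $\eta>0$. There are constants $c$ and $C$ such that, for all large $N$, the following hold with probability at least $1-\eta$.

1. There are at least $(\nu_k-\eta)N$ disjoint $1{:}k$ sets, each with $B\le C\varepsilon_N$.
2. Among all the $1{:}k$ sets that can be formed, at most $\eta N$ have $B\le c\varepsilon_N$.
3. With at most $\eta N$ exceptions, each treated unit has $B\ge cN^{-2/d}$ in every set of which it is the only treated member, whatever the number of controls.

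Additional controls are usually thought to worsen a match. Theorem 2 shows that they improve its best attainable order, from $N^{-1/d}$ for pairs towards $N^{-2/d}$.

A simple count explains the rate. Integrate over $x_1$, then over $k-1$ controls, and then over the last control. This gives

$$
\mathbb E\,\#\big\{S:\ \max_j|x_j-x_1|\le u,\ \ |\bar x_{\rm c}-x_1|\le v\big\}\le CN^{k+1}u^{d(k-1)}v^d.\tag{7}
$$

By (5), the two radii are best balanced at $v=u^2$, and the right side is then of order $N$ when $v=\varepsilon_N$. The harder part of the theorem is that enough of these sets can be chosen disjoint.

The count also shows that close controls are a poor choice when $k\ge2$. Take $u=C_0N^{-1/d}$, the scale of nearest neighbours, and let $v$ be a small multiple of $N^{-1/d}$. Then, with high probability, a design confined to radius $u$ has $B\ge cN^{-1/d}$ in all but $\eta N$ sets. The optimal design instead searches a ball that holds about $N^{1/(k+1)}$ units.

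### 4.2. Adaptive inference with external samples

Li's adaptive analysis replaces the uniform reference law by estimates $\hat p_{\{j\}}$ of $p_{\{j\}}$. The bias that remains in set $i$ is

$$
\tilde B_i=\sup_{y_1,\dots,y_n}\ \max_{j,l}\ \log\frac{p_{\{j\}}/\hat p_{\{j\}}}{p_{\{l\}}/\hat p_{\{l\}}}.
$$

We study it for binary outcomes. Let $\mathcal B$ be the class of laws whose log odds $f$ satisfy $\|f\|_s\le L$. The external sample consists of $N$ independent draws with $Y\mid X\sim p$ and a covariate density bounded away from zero and infinity on $\mathcal X$. The estimates may be any positive functions of this sample, the study's covariates and assignments, and the sorted outcomes of the set. Put

$$
\tilde\varepsilon_N=N^{-\frac{s}{2s+d}\left\{1+\frac{4k}{(k+1)d}\right\}}.
$$

**Theorem 3.** Under Assumption 1, fix $k\ge1$ and $\eta>0$. There are constants $c$ and $C$ such that the following hold for all large $N$.

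1. Some algorithm and estimator produce at least $(\nu_k-\eta)N$ sets of type $1{:}k$, all with $\tilde B_i\le C\tilde\varepsilon_N(\log N)^{1/2}$, with probability at least $1-\eta$ under every $p\in\mathcal B$.
2. For every algorithm with $1{:}k$ sets and every estimator, there is $p\in\mathcal B$ under which the expected number of sets with $\tilde B_i\ge c\tilde\varepsilon_N$ is at least $\{\mathbb E(I)-\eta N\}/4$.

The rate $\tilde\varepsilon_N$ is $o(N^{-1/2})$ exactly when $s>(k+1)d^2/(8k)$. The smoothness needed for estimation to make the bias negligible therefore grows quadratically with the dimension.

## 5. Matched sets with several treated units

### 5.1. Groups with nearly equal moments

Define

$$
D=\binom{d+s-1}{d}-1,\qquad q=\sum_{1\le|\alpha|<s}(s-|\alpha|),\qquad b=(s-1)D+1.
$$

Here $D$ is the number of moments in (6). Fix any $r$ with

$$
2r-1\ge\frac{qb}{(s-1)d},\tag{8}
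$$

and let $\varepsilon_{N,r}=N^{-s/\{d+q/(2r-1)\}}$.

**Theorem 4.** Under Assumption 1, fix $\eta>0$. There are constants $c$ and $C$ such that, for all large $N$, the following hold with probability at least $1-\eta$.

1. There are disjoint $r{:}r$ sets that together contain at least $(\nu_1-\eta)N$ treated units, each set having $B\le C\varepsilon_{N,r}$.
2. With at most $\eta N$ exceptions, each treated unit has $B\ge cN^{-s/d}$ in every $r{:}r$ set that contains it. This part does not require (8).

Thus $s/d$ is the supremum of the attainable exponents. For $s\ge3$ it exceeds the exponent in Theorem 3 for every $k$. A suitable design with no external data then has a smaller order of bias than any adaptive analysis of $1{:}k$ sets.

### 5.2. Sensitivity analysis

Let $H_i\subset[2r]$ be a set of ranks determined by $\mathcal F$. Examples are the ranks of the successes for a binary outcome, the ranks above a cutoff, and the upper half of the ranks. Define

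$$
V_i=|A_i\cap H_i|-|A_i^c\cap H_i|.
$$

Consider the statistic $\sum_iQ_i1\{V_i>0\}$, where the weights $Q_i\ge0$ depend on $\mathcal F$ and $|V_1|,\dots,|V_I|$. Let $P_\Gamma$ be its upper tail probability when the nonzero $V_i$ have independent signs, positive with odds $\Gamma^{|V_i|}$. This is Rosenbaum's paired calculation with a separate parameter for each set.

**Theorem 5.** Under Assumptions 1 and 2, $H_0$ and (1), for every integer $v>0$,

$$
\mathbb P(V_i=v\mid\mathcal F)\le e^{C\Delta(S_i)}\,\Gamma^v\,\mathbb P(V_i=-v\mid\mathcal F).\tag{9}
$$

Consequently,

$$
\mathbb P(P_\Gamma\le\alpha\mid\mathcal F)\le\alpha+C\Big\{\sum_i\Delta(S_i)^2\Big\}^{1/2}.
$$

Suppose instead that the observed outcome is binary, with a constant treated-to-control odds ratio $\Omega>1$ given $X$ and a fixed $p\in\mathcal H$. Let $H_i$ mark the successes and take $Q_i=|V_i|$. If $I\to\infty$ and $\max_i\Delta(S_i)\to0$, the power tends to one for every $\Gamma<\Omega$.

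When $\Gamma\ge\Omega$, the same observed law can arise under $H_0$, so no valid test can do better. In this model, grouping therefore loses no design sensitivity relative to exact pair matching.

### 5.3. When inexactness can be ignored

The *caliper algorithm* returns a largest collection of disjoint sets with $\Delta\le\varepsilon_N\log N$ in the $1{:}k$ case, or $\Delta\le\varepsilon_{N,r}\log N$ in the $r{:}r$ case. The explicit expressions in (5) and (6) may be used in place of $\Delta$.

**Theorem 6.** Suppose that Assumption 1 holds and $\nu_1>0$. Consider algorithms that return at least $c_0N$ sets, for some $c_0>0$, with probability tending to one.

1. An asymptotically exact algorithm with $1{:}k$ sets exists if and only if $d<4k/(k+1)$.
2. An asymptotically exact algorithm with $r{:}r$ sets exists for some $r$ if and only if $s>d/2$. Any $r$ satisfying (8) then works.

In the affirmative cases the caliper algorithm is asymptotically exact, and it matches at least $\{\nu_k-o_P(1)\}N$ treated units. Its sensitivity analysis at the nominal $\Gamma$ has size at most $\alpha+o(1)$, uniformly over $\mathcal H$ and model (1).

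Exactness with pairs is possible only when $d=1$. Two controls per treated unit are needed when $d=2$, and four when $d=3$. This is consistent with Jin (2026), whose result concerns one statistic and relies on cancellation between pairs. No fixed number of controls suffices when $d\ge4$, whereas $r{:}r$ sets work in every dimension if the outcome density is smooth enough.

## 6. Numerical illustration

Take one covariate and a binary outcome with log odds $x$. The table gives the largest value of $\Gamma_{\rm m}$ over outcome configurations, calculated from (3).

| Treated covariates | Control covariates | Design | $\Gamma_{\rm m}$ |
|---|---|---|---|
| 0.5 | 0.6, 0.6 | $1{:}2$ | 1.105 |
| 0.5 | 0.2, 0.8 | $1{:}2$ | 1.045 |
| 0, 0.4, 0.5 | 0.1, 0.2, 0.6 | worst pair of the best pairing | 1.221 |
| 0, 0.4, 0.5 | 0.1, 0.2, 0.6 | $3{:}3$ | 1.004 |

The controls in the second row are three times as far away as those in the first, yet the bias is smaller. The last two rows use the same six units, whose treated and control groups share their first two moments.

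## 7. Discussion

We have not shown that the exponent in Theorem 4 is optimal for each finite $r$, and condition (8) requires large groups that are probably unnecessary. For $r{:}r$ sets with $\Gamma>1$, Theorem 5 covers dichotomized outcomes only. Assumption 2 excludes Gaussian regression unless the outcome is truncated or coarsened.

Finding a largest collection of disjoint sets is computationally hard in general. The size guarantees hold, however, for any collection that respects the caliper, and a greedy collection has at least $1/n$ as many sets as the largest one.

---

# Supplementary Material

## A1. Proof of Theorem 1

Fix $p\in\mathcal H$ and $y_1,\dots,y_n$, and put $g_a(x)=p(y_a\mid x)/p(y_a\mid0)$. Then $|\log g_a|\le dL$, and any product of at most $n$ of these functions has $\|\cdot\|_s\le C$.

For $U\subset[n]$ and a list $v$ of $|U|$ points, define the permanent

$$
{\rm per}(U;v)=\sum_\sigma\prod_{a\in U}g_a(v_{\sigma(a)}),
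$$

where $\sigma$ runs over bijections from $U$ to the positions of the list. Let $x_{\rm t}$ and $x_{\rm c}$ be the lists of treated and control covariates. Let $x_{\rm t}^k$ repeat each treated covariate $k$ times.

**Lemma A1.** If $|U|=kr$, then $|\log{\rm per}(U;x_{\rm c})-\log{\rm per}(U;x_{\rm t}^k)|\le C\Delta(S)$.

*Proof.* Inclusion–exclusion over the set partitions $\pi$ of $U$ gives

$$
{\rm per}(U;v)=\sum_\pi\prod_{T\in\pi}\Big\{(-1)^{|T|-1}(|T|-1)!\sum_j\prod_{a\in T}g_a(v_j)\Big\}.
$$

Each inner sum is bounded. Its values at the two lists differ by $kr\,|\delta_S(\prod_{a\in T}g_a)|\le C\Delta(S)$. Hence the permanents differ by at most $C\Delta(S)$. Both are at least $e^{-ndL}$, and the claim follows. ∎

First, we prove the upper bound. Up to a factor that does not depend on $A$,

$$
p_A={\rm per}(A;x_{\rm t})\,{\rm per}(A^c;x_{\rm c}).
$$

Replace $x_{\rm c}$ by $x_{\rm t}^k$. For a $1{:}k$ set the product becomes $k!\prod_ag_a(x_1)$, which does not depend on $A$. For an $r{:}r$ set it becomes symmetric in $A$ and $A^c$. Lemma A1 therefore gives $\log\Gamma_{\rm m}\le C\Delta(S)$.

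Second, we prove the lower bound. Consider a binary outcome with odds $o(x)$, and a set with exactly one success. Up to a common factor, $p_A$ equals $r!\,(kr)!\,\bar o_{\rm t}$ if $A$ contains the success, and $r!\,(kr)!\,\bar o_{\rm c}$ otherwise. Thus

$$
\log\Gamma_{\rm m}=|\log(\bar o_{\rm t}/\bar o_{\rm c})|.\tag{A1}
$$

There is $\theta\in(0,1/2]$, depending only on $(d,s,L)$, such that $o=1+\theta g$ defines a member of $\mathcal H$ whenever $\|g\|_s\le1$. For this law, (A1) is at least $\theta|\delta_S(g)|/2$. Taking the supremum over $g$ gives the bound.

Third, the upper bound in (5) follows from a first-order Taylor expansion at $x_1$. The lower bound follows by taking $g$ to be a coordinate function or $|x-x_1|^2/(2d)$. ∎

## A2. Technical details on choosing disjoint sets

This section treats both designs. For $1{:}k$ sets, read $s=2$, $D=q=d$ and $b=1$. In both cases,

$$
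n-1\ge qb/\{(s-1)d\}.\tag{A2}
$$

We use two published results.

**Oscillatory integrals** (Carbery et al., 1999, §7). If $P(x)=\sum_{1\le|\alpha|\le m}\xi_\alpha x^\alpha$ has real coefficients, then $|\int_{[0,1]^d}e^{iP}|\le C_{d,m}|\xi|^{-1/m}$.

**Fractional matchings** (Kahn, 1996). For every $n$ and $\eta>0$ there is $\gamma>0$ with the following property. Give nonnegative weights to the edges of an $n$-uniform hypergraph. Suppose that the edges through any vertex have total weight at most $1$, and those through any two distinct vertices have total weight at most $\gamma$. Then there are pairwise disjoint edges numbering at least $1-\eta$ times the total weight.

For $0<\tau\le1$, let $E_\tau$ be the set of $(u_1,\dots,u_n)\in\mathcal X^n$ such that

$$
\Big|\frac1r\sum_{j\le r}u_j^\alpha-\frac1{kr}\sum_{j>r}u_j^\alpha\Big|\le\tau^{s-|\alpha|}\qquad(1\le|\alpha|<s).
$$

**Lemma A2.** Let $U_1,\dots,U_n$ be independent and uniform on $\mathcal X$. Then $\mathbb P(E_\tau)\ge c\tau^q$. For $J\subset[n]$ and every value of $U_J$,

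$$
\mathbb P(E_\tau\mid U_J)\le
\begin{cases}C\tau^q,&|J|\le n-b,\\ C\tau^{(s-1)d},&|J|\le n-1.\end{cases}
$$

*Proof.* For $1{:}k$ sets, the lower bound follows by conditioning on the controls. For $r{:}r$ sets, the two vectors of average moments are independent and identically distributed in $[0,1]^D$. Partition this cube into at most $C\tau^{-q}$ boxes with sides at most $\tau^{s-|\alpha|}$. By the Cauchy–Schwarz inequality, the two vectors fall in the same box with probability at least $c\tau^q$.

The constraints with $|\alpha|=1$ confine any one point, given all the others, to a cube of side $C\tau^{s-1}$. This proves the second upper bound, and also the first in the $1{:}k$ case.

For $r{:}r$ sets, the characteristic function of $(U_j^\alpha)_{1\le|\alpha|<s}$ is at most $C(1+|\xi|)^{-1/(s-1)}$ in modulus. Since $b/(s-1)>D$, a signed sum of $b$ such vectors has an integrable characteristic function, and hence a bounded density. Given the other points, $E_\tau$ confines this sum to a box of volume $C\tau^q$. ∎

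**Lemma A3.** Let $h_N\to0$ and $\tau_N\to0$ satisfy $(Nh_N^d)^{n-1}\tau_N^q=1$. For every $\eta>0$ there is $\Lambda\ge1$ such that the following holds, for all large $N$, with probability at least $1-\eta$. There are disjoint sets containing at least $(\nu_k-\eta)N$ treated units in total, and the covariates of each set have the form $(v+\Lambda h_Nu_j)_{j\in[n]}$ for some $v\in\mathbb R^d$ and $u\in E_{\tau_N}$.

*Proof.* Put $h=\Lambda h_N$, $\tau=\tau_N$ and $K=Nh^d=\Lambda^d\tau^{-q/(n-1)}$, so that $K\to\infty$. Constants in this proof do not depend on $\Lambda$.

First, we construct a kernel. Let $\kappa$ be the density of $(v+hU_j)_{j\in[n]}$ when $v$ has Lebesgue measure on $\mathbb R^d$ and $U$ is uniform on $E_\tau$. Each one-point marginal of $\kappa$ equals $1$. Its marginal on a nonempty $J\subset[n]$ satisfies

$$
N^{-(|J|-1)}\kappa_J\le K^{-(|J|-1)}\,\frac{\sup\mathbb P(E_\tau\mid U_J)}{\mathbb P(E_\tau)}.
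$$

Write $|J|=n-j$, suppose that $|J|\ge2$, and apply Lemma A2.

- If $j\ge b$, the right side is at most $C/K$, which tends to zero.
- If $1\le j<b$, it is at most $CK^j\tau^{(s-1)d}=C\Lambda^{dj}\tau^{(s-1)d-qj/(n-1)}$, which tends to zero by (A2).
- If $j=0$, it is at most $C/(K^{n-1}\tau^q)\le C/\Lambda$.

Hence, for large $N$,

$$
N^{-(|J|-1)}\kappa_J\le C/\Lambda\qquad(|J|\ge2).\tag{A3}
$$

Second, we give weights to candidate sets. Define

$$
\phi=r^{-1}\min(\rho_1,\rho_0/k)\,1\{\min(\rho_0,\rho_1)\ge\lambda\},
$$

with $\phi=0$ outside $\mathcal X$. Choose $\lambda>0$ so that $r\int\phi\ge\nu_k-\eta/2$. Let $z_j=1\{j\le r\}$. An ordered tuple $e$ of $n$ distinct units, with assignments $z_1,\dots,z_n$ and covariates $x_1,\dots,x_n$, receives weight

$$
\mu(e)=N^{-(n-1)}\,\kappa(x_1,\dots,x_n)\,\frac{\min_j\phi(x_j)}{\prod_j\rho_{z_j}(x_j)},
$$

where $0/0=0$. All other tuples receive weight zero. Note that $\mu(e)\le CN^{-(n-1)}\kappa$. Every tuple with positive weight has the form required by the lemma.

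Translation is continuous in $L^1$, so $\int\kappa\min_j\phi(x_j)\to\int\phi$. Therefore

$$
N^{-1}\,\mathbb E\sum_e\mu(e)\to\int\phi.
$$

Let $F_\ell=\sum_{e\ni\ell}\mu(e)$ be the load on unit $\ell$. Given that $\ell$ has covariate $x$, its expected load is at most $r\phi(x)/\rho_1(x)\le1$ if it is treated. It is at most $kr\phi(x)/\rho_0(x)\le1$ if it is a control.

Third, we bound overlaps. Let

$$
W=\sum_{e,e':\,|e\cap e'|\ge2}\mu(e)\mu(e'),
$$

including the terms with $e=e'$. Condition on the units of $e$, and fix which of them occupy which positions $J$ of $e'$. Summing and integrating over the other units of $e'$ gives at most $CN^{-(|J|-1)}\kappa_J$. The number of such patterns is bounded, so (A3) yields $\mathbb EW\le CN/\Lambda$.

Tuples that meet only in $\ell$ have independent weights given unit $\ell$. The conditional variances of the loads therefore have total expectation at most $n\mathbb EW$. It follows that

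$$
\sum_\ell\mathbb E(F_\ell-1)_+^2\le CN/\Lambda,\qquad
{\rm Var}\Big\{\sum_e\mu(e)\Big\}\le\sum_\ell\mathbb EF_\ell^2\le CN.
$$

In particular, $N^{-1}\sum_e\mu(e)\to\int\phi$ in probability.

Fourth, we modify the weights so that Kahn's theorem applies. Divide $\mu(e)$ by $\max(1,\max_{\ell\in e}F_\ell)$. All loads are now at most $1$. The weight lost is at most $\sum_\ell(F_\ell-1)_+$, whose expectation is at most $CN\Lambda^{-1/2}$.

Let $F_{\ell\ell'}$ be the original weight through two distinct units. Delete every tuple containing a pair with $F_{\ell\ell'}>\gamma$. This loses at most $\gamma^{-1}\sum F_{\ell\ell'}^2\le n^2W/\gamma$.

Take $\gamma$ from Kahn's theorem, applied with a sufficiently small multiple of $\eta$, and then take $\Lambda$ large. By Markov's inequality, both losses are an arbitrarily small fraction of $N$ with probability arbitrarily close to one. Add the weights of tuples that have the same members, and apply Kahn's theorem. Each resulting set has $r$ treated units, which gives the claim. ∎

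## A3. Proofs of Theorems 2 and 4

For the first part of each theorem, apply Lemma A3 with

$$
h_N=\tau_N=N^{-1/\{d+q/(n-1)\}}.
$$

Each resulting set has diameter at most $Ch_N$ and satisfies $|\delta_S\{(x-v)^\alpha\}|\le Ch_N^s$ for $|\alpha|<s$. By binomial expansion, the same bound holds with $x_1$ in place of $v$.

For $r{:}r$ sets, (6) gives $\Delta\le Ch_N^s=C\varepsilon_{N,r}$. For $1{:}k$ sets, where we read $s=2$, (5) gives $\Delta\le Ch_N^2=C\varepsilon_N$. Theorem 1 converts these into bounds on $B$.

For part 2 of Theorem 2, suppose that $B(S)\le\lambda\varepsilon_N$. By Theorem 1, $S$ is counted in (7) with $v=C\lambda\varepsilon_N$ and $u=v^{1/2}$. The expected number of such sets is at most $C\lambda^{d(k+1)/2}N$. Take $\lambda$ small and apply Markov's inequality.

For the remaining parts, put $u=\lambda N^{-1/d}$. Call a unit *isolated* if no other unit lies within distance $2u$ of it. The expected number of units that are not isolated is at most $C\lambda^dN$. For small $\lambda$, there are thus at most $\eta N$ of them with the required probability.

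If an isolated treated unit is the only treated member of $S$, then (5) gives $\Delta(S)\ge cu^2$. The lower-bound constants in Theorem 1 do not depend on the number of controls. This proves part 3 of Theorem 2.

Finally, let $\psi\ge0$ be smooth, supported in the unit ball, with $\psi(0)=1$. Define

$$
g(x)=c\,u^s\sum_{\ell\text{ isolated and treated}}\psi\{(x-X_\ell)/u\}.\tag{A4}
$$

The terms have disjoint supports, so $\|g\|_s\le1$ for small $c$. The function vanishes at every control. Hence $\delta_S(g)\ge cu^s/r$ whenever an $r{:}r$ set contains an isolated treated unit. This proves part 2 of Theorem 4. ∎

## A4. Proof of Theorem 3

Put $\beta=N^{-1/(2s+d)}$ and $u=(\beta N^{-k/d})^{1/(k+1)}$. Then

$$
u/\beta\to0,\qquad (Nu^d)^k(u/\beta)^d=1,\qquad \tilde\varepsilon_N=\beta^{s-2}u^2.
$$

### Upper bound

Lemma A3, with $h_N=u$ and $\tau_N=u/\beta$, gives sets with diameter at most $Cu$ and $|\bar x_{\rm c}-x_1|\le Cu^2/\beta$. Discard those not contained in a fixed interior cube $\mathcal X'$. This loses an arbitrarily small fraction of $N$ if $\mathcal X'$ is large enough.

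By Stone (1982), the regression function can be estimated from the external sample with supremum error $O_P\{(\log N/N)^{s/(2s+d)}\}$ on $\mathcal X'$, uniformly over $\mathcal B$. Choose a member of $\mathcal B$ that is within $1/N$ of being closest to this estimate in the supremum norm on $\mathcal X'$, and let $\hat f$ be its log odds. Then $G=\hat f-f$ satisfies

$$
\|G\|_s\le2L,\qquad \sup_{\mathcal X'}|G|=O_P\{\beta^s(\log N)^{1/2}\}.
$$

The standard interpolation inequality on a cube now gives, for $j=1,2$,

$$
\sup_{\mathcal X'}|\nabla^jG|\le C\big(\beta^{-j}\sup_{\mathcal X'}|G|+\beta^{s-j}\|G\|_s\big)=O_P\{\beta^{s-j}(\log N)^{1/2}\}.
$$

Compute $\hat p_{\{j\}}$ from $\hat f$. A set with constant outcomes has no bias, so suppose that it has $m$ successes, with $1\le m\le k$. Put $z=\{f(x_j)-f(x_1)\}_{j>1}$, and define $\hat z$ from $\hat f$ in the same way.

Let $\bar e_m$ be the $m$th elementary symmetric polynomial in $k$ variables, divided by $\binom km$. The log ratio of $p_{\{j\}}$ at a success to its value at a failure is

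$$
\Phi_m(z)=\log\bar e_{m-1}(e^z)-\log\bar e_m(e^z).
$$

This function is smooth, and each of its first partial derivatives at zero equals $-1/k$. Hence

$$
|\Phi_m(\hat z)-\Phi_m(z)|\le|\delta_S(G)|+C(|z|+|\hat z|)\,|\hat z-z|
\le C\Big\{\frac{u^2}{\beta}\sup_{\mathcal X'}|\nabla G|+u^2\sup_{\mathcal X'}|\nabla^2G|\Big\}.
$$

The right side is the same for all sets, and it is $O_P\{\tilde\varepsilon_N(\log N)^{1/2}\}$.

### Lower bound

We use a hypercube of local perturbations, as in Assouad's method. We may assume that $1/\beta$ is an integer, since rounding changes only constants.

Divide $\mathcal X$ into cells of side $\beta$, each with local coordinate $\xi\in[0,1]^d$. Fix a small $\lambda>0$. Let $\chi$ be smooth, with values in $[0,1]$, supported inside the unit cube, and equal to $1$ on $[\lambda,1-\lambda]^d$. In each cell, let $\phi_0,\dots,\phi_{d+1}$ be $\chi(\xi)$ multiplied by $1,\xi^{(1)},\dots,\xi^{(d)},|\xi|^2$, respectively, and extend them by zero. Consider the odds

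$$
o=1+\theta\beta^s\sum_{\rm cells}\sum_l\zeta_l\phi_l,
$$

with an independent uniform sign $\zeta_l$ for each cell and each $l$.

For small $\theta$, all these laws belong to $\mathcal B$. Changing one sign changes the law of the external sample by a Kullback–Leibler divergence of at most $CN\beta^d\theta^2\beta^{2s}=C\theta^2$. We choose $\theta$ so that the corresponding total variation distance is at most $1/2$.

Exclude a set if its treated unit lies outside $[2\lambda,1-2\lambda]^d$ in local coordinates. Also exclude it if both $\max_j|x_j-x_1|\le\lambda u$ and $|\bar x_{\rm c}-x_1|\le\lambda^2u^2/\beta$. By (7), the expected number excluded is at most $\eta N$ for small $\lambda$.

For a remaining set, let $M=\max_l|\delta_S(\phi_l)|$, using the cell of its treated unit. We claim that

$$
M\ge c(u/\beta)^2,\qquad |\delta_S(o)|\le C\beta^sM.\tag{A5}
$$

Suppose first that all its controls lie in the region $[\lambda,1-\lambda]^d$ of that cell. There the coordinates and $|\xi-\xi_1|^2$ are combinations of the $\phi_l$ with bounded coefficients. The first inequality follows because the set was not excluded. The second holds because no other cell contributes to $\delta_S(o)$.

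Otherwise, some control is at local distance at least $\lambda$ from $\xi_1$. The function $\chi(\xi)(d+1-|\xi-\xi_1|^2)$ attains its maximum $d+1$ at $\xi_1$, and it is at most $d+1-\lambda^2$ at that control. Its imbalance is therefore at least $\lambda^2/k$. Thus $M\ge c$, and both inequalities follow because $|o-1|\le C\beta^s$.

Choose $\phi=\phi_l$ attaining $M$, and let its coefficient $\zeta$ vary over $[-1,1]$ with the other signs fixed. The bounds in (A5) remain valid, and

$$
\frac{d}{d\zeta}\log\frac{\bar o_{\rm t}}{\bar o_{\rm c}}
=\theta\beta^s\Big\{\frac{\delta_S(\phi)}{\bar o_{\rm t}}-\frac{\bar\phi_{\rm c}\,\delta_S(o)}{\bar o_{\rm t}\bar o_{\rm c}}\Big\}.
$$

For large $N$, the first term dominates. The values of $\log(\bar o_{\rm t}/\bar o_{\rm c})$ at $\zeta=1$ and $\zeta=-1$ therefore differ by at least $c\beta^s(u/\beta)^2=c\tilde\varepsilon_N$.

By the calculation leading to (A1), $\tilde B_i$ is at least the error in estimating this log ratio. The chosen $\phi$ depends only on the study's covariates and assignments. Conditional on these and on the other signs, Le Cam's two-point inequality shows that the error is at least half the gap with probability at least $1/4$. Sum over the remaining sets and average over the signs. Some fixed choice of signs then satisfies the stated bound. ∎

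## A5. Proofs of (4) and Theorems 5 and 6

For laws $P_i$ and $R_i$ on a finite set, let $\mathsf h_i^2=\sum(\sqrt{P_i}-\sqrt{R_i})^2$. We use the standard inequalities

$$
1-\exp\Big(-\frac12\sum_i\mathsf h_i^2\Big)\le d_{\rm TV}\Big(\bigotimes_iP_i,\bigotimes_iR_i\Big)\le\Big(\sum_i\mathsf h_i^2\Big)^{1/2}.\tag{A6}
$$

If $|\log(P_i/R_i)|\le t$ everywhere, then $\mathsf h_i\le t$.

### Proof of (4)

Take $P_i(j)\propto w(x_1,y_j)p_{\{j\}}$ and $R_i(j)\propto w(x_1,y_j)$. By (1), the product of the $R_i$ belongs to Rosenbaum's family, so $P_\Gamma$ is valid under it. Since $|\log(P_i/R_i)|\le B(S_i)$, (A6) gives (4). ∎

### Proof of Theorem 5

The right side of (2) is the product of a nonnegative factor involving only the treated covariates and ${\rm per}(A^c;x_{\rm c})$. By Lemma A1, replacing $x_{\rm c}$ by $x_{\rm t}$ changes each term by a factor between $e^{-C\Delta}$ and $e^{C\Delta}$. It therefore suffices to prove (9), without its exponential factor, after this replacement.

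The resulting law is that of $r$ exactly matched pairs at $x_1,\dots,x_r$, given their pooled sorted outcomes. Condition further on which two ranks belong to each pair. The treated members are then selected independently, with odds between $1/\Gamma$ and $\Gamma$.

Suppose that $m$ pairs have exactly one rank in $H_i$. Then $V_i$ is a sum of $m$ independent signs, positive with odds $\omega_1,\dots,\omega_m\le\Gamma$. Let $e_l$ be the $l$th elementary symmetric polynomial in these odds. Counting each product once for each of its factors gives

$$
(l+1)e_{l+1}\le\Gamma(m-l)e_l.
$$

Thus $e_l/\{\binom ml\Gamma^l\}$ is nonincreasing in $l$. For $v\le m$ with the same parity as $m$, the binomial coefficients at $(m+v)/2$ and $(m-v)/2$ are equal, and so

$$
\frac{\mathbb P(V_i=v)}{\mathbb P(V_i=-v)}=\frac{e_{(m+v)/2}}{e_{(m-v)/2}}\le\Gamma^v.
$$

For other $v$, both probabilities vanish. Averaging over the allocation of ranks to pairs proves (9).

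Given $\mathcal F$ and all the $|V_i|$, the nonzero $V_i$ have independent signs, with odds at most $e^{C\Delta(S_i)}\Gamma^{|V_i|}$. The rejection region is increasing in the signs, so its probability is largest when these bounds are attained. Comparing that law with the one having odds $\Gamma^{|V_i|}$, by (A6), gives the size bound.

Under the stated alternative, the same calculation applies to the observed outcomes, with every $\omega_j=\Omega$. The odds of a positive sign are then at least $e^{-C\Delta(S_i)}\Omega^{|V_i|}$. For $\Gamma<\Omega$ and large $N$, each such probability exceeds its null bound by a fixed positive amount.

Since $p(1\mid x)$ is bounded away from zero and one, each $V_i$ is nonzero with probability bounded below. The number of nonzero $V_i$ therefore tends to infinity in probability. The weights are bounded by $r$, so Chebyshev's inequality gives $P_\Gamma\to0$ in probability. ∎

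### Proof of Theorem 6

First, we prove sufficiency. We have $N^{1/2}\varepsilon_N\log N\to0$ when $d<4k/(k+1)$.

If $s>d/2$, then $2s-d\ge1$. Since $b>(s-1)d$, condition (8) gives $2r-1>q$. Hence $d+q/(2r-1)<2s$, and $N^{1/2}\varepsilon_{N,r}\log N\to0$.

In either case, the caliper forces $\sum_i\Delta(S_i)^2\to0$. Exactness follows from Theorem 1 and (A6), and the size bounds follow from (4) and Theorem 5. The sets constructed in §A3 satisfy the caliper for large $N$, whatever $\eta$ is. This gives the number of matched treated units.

Second, we prove necessity. Take $\eta<c_0/2$. We show that, with probability bounded away from zero, a single function $g$ with $\|g\|_s\le1$ satisfies

$$
|\delta_{S_i}(g)|\ge cN^{-1/2}\quad\text{in at least }cN\text{ sets}.\tag{A7}
$$

For $1{:}k$ sets with $d\ge4k/(k+1)$, Theorems 1 and 2 give at least $c_0N/2$ sets with $\Delta\ge cN^{-1/2}$. By (5), $\Delta$ is at most a constant times the largest imbalance among the $d$ coordinate functions and $|x|^2$. One of these $d+1$ functions, after rescaling, therefore satisfies (A7). For $r{:}r$ sets with $s\le d/2$, the function in (A4) satisfies (A7).

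Take the binary law with odds $1+\theta g$, as in §A1. Each set has exactly one success with probability bounded below, independently across sets. With conditional probability tending to one, (A1) then gives at least $cN$ sets whose conditional laws have two probabilities in a ratio of at least $\exp(cN^{-1/2})$. Each of these laws has $\mathsf h_i^2\ge c/N$ relative to the uniform reference law. The lower bound in (A6) keeps ${\rm TV}$ away from zero, so the algorithm is not asymptotically exact. ∎
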